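# The Price of Automated Model Selection on Finite Mixtures: A Sharp Trade-off between Overfitting and Detection

Claude

*Autonomous unpublished manuscript*

***Abstract*— The harmony function chooses the number of mixture components by maximizing the sample average of a score that does not depend on the sample size $N$. We ask what every criterion of this form must give up. Let $\rho<1/2$ be its limiting probability of adding a superfluous component. We prove that it cannot reliably detect a component of weight $N^{-\gamma}$ in a Gaussian location mixture when $\gamma>\rho$. If the smaller model is given, this holds for every score and for the global maximizer. If the smaller model is a Gaussian with unknown parameters, it holds for invariant scores that reduce to the log likelihood on one component, and for every larger model chosen before the sample is seen. The exponent is sharp in both cases. For location mixtures of bounded order and diameter, it is attained by a score that uses one auxiliary random number per observation and has no deviation error. For $\rho=0$, this score finds the true order with probability tending to one, whatever the overlap.**

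## I. Introduction

The number of components in a finite mixture is usually chosen with a penalty tuned to the sample size. BIC is consistent under suitable compactness conditions [5], and Gassiat and van Handel [6] found the smallest penalty that gives strong consistency. Continuous penalties that remove or fuse components during fitting also have tuning parameters that depend on $N$ [7], [8].

Bayesian Ying-Yang harmony learning [2], [3] offers something different. One fixed score is averaged over the data and maximized, and superfluous components are expected to disappear. This is called automated model selection (AMS). The same score is known as the conditional classification likelihood [4]. Ma [1] proved the AMS property of its population limit for well-separated components, argued that it persists under weak overlap, and found that the estimates generally deviate from the true parameters. A natural question follows. Are the overlap restriction and the deviation error defects of this particular score, or the price of doing without $N$?

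Some costs of consistent selection are known. It is incompatible with minimax optimal estimation [9], also for mixtures [10], and the probabilities of overestimating and underestimating the order constrain each other [11], [12]. Those results do not distinguish fixed scores from BIC, which is consistent and still detects a component of weight $N^{-\gamma}$ for every $\gamma<1/2$. We know of no earlier bound that uses the absence of $N$ from the score.

In this paper, we show that both defects can be removed for bounded location mixtures by a randomized score, but that another cost is unavoidable. In the two settings described in the abstract, *the detection exponent cannot exceed the overfitting probability*. A fixed score that overfits 5% of the time cannot reliably detect weights polynomially smaller than $N^{-0.05}$. One whose overfitting probability tends to zero cannot do so at any polynomial rate.

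The main tool is the fluctuation theory of random walks due to Sparre Andersen and Spitzer [13, Ch. XII]. Our constructions use the positivity probability of stable laws [20] and Feller's "fair" game in which the player loses with probability tending to one [14].

In Section II, we define the class of criteria. We prove the two lower bounds in Section III. In Section IV, we attain them without deviation error. Section V concludes.

## II. Additive Criteria and the Harmony Function

Let $q(x|\Theta)=\sum_{j=1}^k\alpha_jq(x|m_j,\Sigma_j)$ be a Gaussian mixture on $R^n$ with positive weights and distinct components. Its *order* is $k$. It is a *location mixture* if every $\Sigma_j$ is the identity. We write $\phi$ for the standard normal density.

An *additive criterion* has the form

$$J_N(\Theta)=\frac1N\sum_{t=1}^Ns(x_t,\Theta),\tag{1}$$

where the real-valued score $s$ does not depend on $N$. The harmony function is the case

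$$s(x,\Theta)=\sum_{j=1}^kp(j|x)\ln[\alpha_jq(x|m_j,\Sigma_j)],\tag{2}$$

where $p(j|x)$ is the posterior probability of component $j$. The log likelihood, the classification likelihood and all proper scoring rules give further examples.

We also allow the score of $x_t$ to depend on an independent uniform number $\omega_t\in(0,1)$. In Section III, $\omega_t$ is simply treated as part of the observation. We assume that all functions and events considered are measurable, and impose no smoothness or moment conditions.

We say that $\Theta$ *beats* $\Theta'$ if $J_N(\Theta)>J_N(\Theta')$. A criterion has *no deviation error* if, under every true parameter $\Theta^*$, the expected score is uniquely maximized at $\Theta^*$.

Densities $q_N$, absolutely continuous with respect to $q_0$, *approach $q_0$ with exponent $\gamma$* if

$$\|q_N/q_0-1\|_{L^p(q_0)}=O(N^{-\gamma})\quad\text{for every }p<\infty.\tag{3}$$

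For example, if $q_0$ is a finite location mixture and $m$ is fixed, Eq.(3) holds for $q_N=(1-N^{-\gamma})q_0+N^{-\gamma}\phi(\cdot-m)$.

We will use the following reduction. Replace $\gamma$ by any smaller positive number below $1/2$, and put $\delta=N^{-\gamma}$. By the Markov and Cauchy–Schwarz inequalities, the set where $|q_N/q_0-1|>\delta/2$ has probability $O(N^{-3})$ under both densities. Replacing $q_N$ by $q_0$ there and renormalizing changes $q_N$ by $O(N^{-3})$ in total variation, and gives

$$|q_N/q_0-1|\le\delta\quad\text{everywhere}.\tag{4}$$

Throughout, $C$ denotes a constant that may change from line to line.

## III. The Detection Limit of Additive Criteria

### A. Random Walks That Are Seldom Positive

We use two published inequalities. Let $Y_t$ be finitely many independent real random variables, with independent copies $Y_t'$. Esseen's inequality [15] states that, for $y>0$,

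$$\sup_aP\Big(\Big|\sum_tY_t-a\Big|\le y\Big)\le C\Big(\sum_tE\min\{1,(Y_t-Y_t')^2/y^2\}\Big)^{-1/2}.\tag{5}$$

Zaitsev's inequality [16] applies when $P(Y_t\ne0)\le u$ for all $t$. It states that the distribution function of $\sum_tY_t$ is uniformly within $Cu$ of that of the compound Poisson variable whose jump measure is the sum of the laws of the $Y_t$. Both constants are absolute.

The next lemma says that a walk which is seldom positive must be widely spread, compared with the total size of a small fraction of its steps.

**Lemma 1.** Let $(X_u)_{u\ge0}$ be a compound Poisson process with finite jump measure $\nu$. Let $\zeta$ be an independent standard exponential variable, and put $\Lambda=\int_0^\infty e^{-u}P(X_u>0)\,du/u$. Suppose that $\kappa,y>0$ satisfy

$$\int\min\{1,|z|/y\}\,\nu(dz)=1/\kappa\tag{6}$$

and $P(X_{5\kappa}>0)\le3/4$. Then

$$\sup_aP(a\le X_\zeta\le a+y)\le220\,\kappa e^\Lambda.\tag{7}$$

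**Proof:** Put $a_\pm=\int\min\{1,z^\pm/y\}\,\nu(dz)$. We first show that $\kappa a_-\ge1/50$. Let $A^\pm$ be the total sizes of the positive and negative jumps up to time $5\kappa$. If $\kappa a_-<1/50$, then $\kappa a_+>0.98$, and

$$P(A^+\le y)\le e\,Ee^{-A^+/y}\le e^{1-5(1-1/e)\kappa a_+}<0.13,\qquad P(A^-\ge y)\le5\kappa a_-<0.1.$$

This contradicts $P(X_{5\kappa}>0)\le3/4$.

Let $b=\nu(R)$ and $r=b/(b+1)$, and let $S_M$ be the random walk with step law $\nu/b$. Then $X_\zeta$ is distributed as $S_G$, where $G$ is independent of the walk and $P(G\ge M)=r^M$. Integrating the Poisson probabilities gives

$$\Lambda=\sum_{M\ge1}\frac{r^M}{M}P(S_M>0).\tag{8}$$

Let $\tau$ be the first $M\ge1$ with $S_M\le0$. The Sparre Andersen identity [13, XII.7] gives

$$p:=P(\tau>G)=1-Er^\tau=\exp\Big(-\sum_{M\ge1}\frac{r^M}{M}P(S_M\le0)\Big)=\frac{e^\Lambda}{b+1}.$$

Cut the path up to time $G$ at its successive weak descending ladder times. By the strong Markov property and the lack of memory of $G$,

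$$S_G=Z-(H_1+\dots+H_K).$$

Here $Z,K,H_1,H_2,\dots$ are independent, $P(K=j)=p(1-p)^j$, and each $H_i$ has the law of $-S_\tau$ given $\tau\le G$. A nonpositive first step is itself a ladder step, so

$$E(1-e^{-H_1/y})\ge\frac1{b+1}\int(1-e^{-z^-/y})\,\nu(dz)\ge\frac{(1-1/e)a_-}{b+1}.$$

By restarting at the first visit, the expected number of partial sums $H_1+\dots+H_j$, $j\ge0$, in a closed interval of length $y$ is at most

$$\sum_{j\ge0}P(H_1+\dots+H_j\le y)\le\frac{e}{E(1-e^{-H_1/y})}.$$

Conditioning on $Z$ and using $P(K=j)\le p$ bounds the left side of Eq.(7) by $e^{1+\Lambda}/[(1-1/e)a_-]\le220\kappa e^\Lambda$. **Q. E. D.**

A solution $y$ of Eq.(6) exists whenever $\nu(R\setminus\{0\})>1/\kappa$. We call the opposite case *degenerate*.

### B. The Case of a Given Smaller Model

Let $\Theta_0$ be a given model with density $q_0$, such as a mixture of any order that has already been accepted. Let $\mathcal M$ be any set of competing models. Call a sample *flagged* if some $\Theta\in\mathcal M$ beats $\Theta_0$ on it. The overfitting probability $\rho_N$ is the probability that $N$ observations from $q_0$ are flagged. The sample space and the component family are arbitrary here.

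**Theorem 1.** Suppose that an additive criterion has $\rho=\limsup_N\rho_N<1/2$. If $q_N$ approaches $q_0$ with exponent $\gamma>\rho$, then

$$\limsup_{N\to\infty}P(N\text{ observations from }q_N\text{ are flagged})\le2\rho.\tag{9}$$

**Proof:** We may assume Eq.(4). Fix $\rho<\rho'<\gamma_1<\gamma<1/2$, put $\kappa=N^{-\gamma_1}$, and choose $M_0$ such that $\rho_M\le\rho'$ for $M\ge M_0$.

*Step 1: Subsamples from $q_0$.* Let $D=(x_1,\dots,x_N)$ be drawn from $q_N$. Given $D$, attach independent uniform variables $U_t$ and independent Bernoulli variables $\xi_t$ with means

$$r_t=(1-\delta)q_0(x_t)/q_N(x_t)\in[1-2\delta,1].$$

Given all these marks, the points with $\xi_t=1$ are independent with density $q_0$. Let $D_u=\{x_t:\xi_t=1,\ U_t\le u\}$, and let $\varrho_u$ be the conditional probability, given $D$, that $D_u$ is flagged. The size of $D_u$ is binomial with parameters $N$ and $u(1-\delta)$, so $P(|D_u|<M_0)\le2M_0/(Nu)$. In particular,

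$$\int_0^1E\varrho_u\,du\le\rho'+o(1).\tag{10}$$

Form $\lfloor1/u\rfloor$ subsamples in the same way from disjoint intervals of length $u$. Then $\varrho_u$ is the conditional expectation, given $D$, of the proportion of these that are flagged. Given the marks, the subsamples are independent, so this proportion has standard deviation at most $\sqrt u$. Jensen's inequality yields

$$E(\varrho_u-\rho')^+\le\sqrt u+2M_0/(Nu).$$

The integral of the right side against $du/u$ over $[1/N,1]$ is bounded. Thus, with probability tending to one, $D$ is *typical* in the sense that

$$\int_{1/N}^1\varrho_u\frac{du}u\le\rho'\ln N+\sqrt{\ln N},\qquad\varrho_{5\kappa}\le\frac23.\tag{11}$$

*Step 2: Fixing the winner.* Take any sequence of typical flagged samples, with $N\to\infty$. In Steps 2 and 3, the samples are fixed and only the marks are random. Choose $\Theta$ that beats $\Theta_0$, and put

$$f_t=s(x_t,\Theta)-s(x_t,\Theta_0),\qquad Y_u=\sum_{U_t\le u}\xi_tf_t,\qquad\bar Y_u=\sum_{U_t\le u}f_t.$$

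Then $P(Y_u>0)\le\varrho_u$. Let $U$ be another independent uniform variable. The variables $\bar Y_U$ and $\bar Y_1-\bar Y_U$ have the same law and a positive sum. Hence $P(\bar Y_U>0)\ge1/2$. We will deduce that

$$P(Y_U>0)\ge1/2-o(1).\tag{12}$$

Let $\nu$ place mass $r_t$ at each $f_t$. In the degenerate case, $P(Y_U\ne\bar Y_U)\le4\delta/\kappa\to0$, which gives Eq.(12). Otherwise, choose $y$ by Eq.(6). Then

$$P(|Y_U-\bar Y_U|>y)\le\sum_t(1-r_t)\min\{1,|f_t|/y\}\le4\delta/\kappa\to0.$$

It remains to prove that $P(|Y_U|\le y)\to0$.

*Step 3: The sum avoids zero.* Let $X_u$ have jump measure $\nu$. Zaitsev's inequality gives $P(X_u>0)\le\varrho_u+Cu$ for $u\le1$. Also, $P(X_u>0)\le Nu$. By Eq.(11), Lemma 1 applies for large $N$, and $\Lambda\le\rho'\ln N+\sqrt{\ln N}+C$. Since $\gamma_1>\rho'$,

$$P(|X_\zeta|\le y/2)\to0.\tag{13}$$

Following Pruitt [17], consider

$$V=\sum_tr_t\min\{1,f_t^2/y^2\},\qquad A=\frac1y\Big|\sum_{|f_t|\le y}r_tf_t\Big|.$$

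Jumps of $X$ larger than $y$ in size occur at rate at most $V$. The remaining jumps up to time $u$ have a sum with mean $\pm uAy$ and variance at most $uVy^2$. If $V+A$ were bounded along a subsequence, Chebyshev's inequality would give $P(|X_u|\le y/2)\ge1/2$ for all $u$ below a fixed positive number. This contradicts Eq.(13), so $V+A\to\infty$. Passing to subsequences leaves two cases.

(i) If $V\to\infty$, Eq.(5) gives $P(|Y_u|\le y)\le C[u(1-u)V]^{-1/2}\to0$ for each $u\in(0,1)$.

(ii) Suppose that $V$ is bounded and $A\to\infty$. At most $2V$ indices have $|f_t|>y$, so their contribution to $Y_U$ lies in a fixed set of at most $2^{2V}$ numbers. The other indices contribute $\pm UAy$ plus an error with second moment at most $Vy^2$. Since $U$ is uniform,

$$P(|Y_U|\le y)\le V/A+2^{2V+1}(1+\sqrt A)/A\to0.$$

This proves Eq.(12). The sequence of samples was arbitrary, so $\int_0^1\varrho_u\,du\ge1/2-o(1)$ uniformly over typical flagged samples. By Eq.(10), the probability of being flagged is at most $2\rho'+o(1)$. Let $\rho'\downarrow\rho$. **Q. E. D.**

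Suppose that a criterion has the AMS property at a location mixture $q_0$, meaning that $\rho=0$. By Theorem 1, it misses a new component $\phi(\cdot-m)$ of weight $N^{-0.01}$ with probability tending to one, although that component supplies about $N^{0.99}$ observations.

### C. The Case of a Gaussian with Unknown Parameters

We now let the smaller model be fitted as well. We treat location mixtures under translations and general Gaussian mixtures under invertible affine maps together. Let $\mathcal M$ be a set of mixtures of order at least two that is invariant under the relevant group. Assume that $s$ is the log density on single Gaussians and that, for each map $x\mapsto Ax+b$ in the group,

$$s(Ax+b,A\Theta+b)=s(x,\Theta)-\ln|\det A|.\tag{14}$$

Here $A\Theta+b$ denotes the transformed mixture. The harmony function satisfies both assumptions.

Now $\rho_N$ is the probability, under a single Gaussian, that some $\Theta\in\mathcal M$ beats every single Gaussian. By Eq.(14), it does not depend on which Gaussian is true.

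**Theorem 2.** Under these assumptions, suppose that $\rho=\limsup_N\rho_N<1/2$. Let $q_N$ approach $\phi$ with exponent $\gamma>\rho$ and have mean zero. In the affine case, let it also have identity covariance. Then every nonrandom sequence $\Theta_N\in\mathcal M$ satisfies

$$\limsup_{N\to\infty}\ \min_{N\le M\le N\ln^2N}P_{q_N}\big(J_M(\Theta_N)>J_M(\phi)\big)\le\frac12+\rho<1.\tag{15}$$

The same bound therefore holds for beating all single Gaussians. The competitor may be the true mixture or a population maximizer, biased or not.

By invariance, the theorem covers $(1-\alpha)\phi(x)+\alpha\phi(x-m)$ with $\alpha=N^{-\gamma}$. Indeed, after centering, and whitening in the affine case, its ratio to $\phi$ differs from one by at most $C\alpha e^{C|x|}$. The average overlap measure of [1] is at most $\alpha$ for this mixture, so it tends to zero.

For the proof, put $T(x)=x$ in the translation case. In the affine case, let $T(x)$ list the coordinates $x^{(i)}$, the products $x^{(i)}x^{(j)}$ for $i<j$, and $((x^{(i)})^2-1)/\sqrt2$. Under $\phi$, the vector $T\in R^d$ has mean zero and identity covariance. Write $S_M(f)=\sum_{t\le M}f(x_t)$.

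Let $P$ denote independent sampling from $\phi$. Let $P^\circ$ be the law of $M$ such observations after standardization by the maximum likelihood Gaussian, using the symmetric square root of its covariance. The standardized sample is independent of that fit, so $P^\circ$ is the conditional law given $S_M(T)=0$.

Let $p_M$ be the density of $S_M(T)$. Under $P^\circ$, and for $M-M'$ large, any $M'$ of the observations have density

$$p_{M-M'}(-S_{M'}(T))/p_M(0)\tag{16}$$

with respect to $P$. The Gaussian and Wishart formulas show that $p_M$ is bounded and continuous for large $M$. Hence the local central limit theorem [19, Theorem 19.1] applies: $M^{d/2}p_M(\sqrt M\,\cdot)$ converges uniformly to the standard normal density.

The following lemma is related to classical conditional limit theorems [18]. Its point is uniformity over all functions $f$, with one linear correction serving all large sample sizes.

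**Lemma 2.** For every $\epsilon>0$ there is $M_0$ with the following property. For every measurable real function $f$, there is $\eta\in R^d$ such that $g=f-\eta\cdot T$ satisfies

$$P(S_M(g)>0)\le P^\circ(S_M(g)>0)+\epsilon\quad\text{for all }M\ge M_0.\tag{17}$$

**Proof:** *Step 1: Choice of $\eta$.* Fix $\mu\in(0,1)$. Put $\tilde T=(1,T)$ and

$$F(\beta,z)=E\min\{1,(f-\beta\cdot\tilde T)^2/z^2\},\qquad z>0.$$

This function is continuous, is nonincreasing in $z$, and tends to zero as $z\to\infty$. It tends to one as $|\beta|\to\infty$, uniformly for bounded $z$, because a nonzero polynomial vanishes only on a null set.

Let $z_0$ be the infimum of those $z$ for which $F(\beta,z)\le\mu$ for some $\beta$. By compactness, one vector $\beta=(c,\eta)$ works for every $z>z_0$. Put $h=f-c-\eta\cdot T$. Then $P(|h|>z_0)\le\mu$.

If $z_0>0$, this $\beta$ minimizes $F(\cdot,z_0)$. It therefore minimizes the squared error on the fixed set $\{|h|\le z_0\}$, and so $E[\tilde Th;|h|\le z_0]=0$. The same identity is trivial if $z_0=0$. Hölder's inequality now gives

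$$\big|E[\tilde Th;|h|\le z]\big|\le C\mu^{1/4}\,E[h^2;|h|\le z]^{1/2}\qquad(z\ge z_0).\tag{18}$$

*Step 2: Choice of scale.* If the lemma fails, there is a sequence of triples $(\mu,f,M)$ with $\mu\to0$ and $M\mu\to\infty$ for which this $\eta$ violates Eq.(17). We take limits along that sequence, with a large number $L$ and a small number $\sigma$ held fixed.

Choose $z>0$ with $MF(\beta,z)=L$ if possible. Otherwise $MP(h\ne0)\le L$, and we put $z=0$. In either case, $\mathcal R=\{|h|>z\}$ satisfies

$$P(\mathcal R)\le L/M,\qquad E[h^2;\mathcal R^c]\le Lz^2/M.\tag{19}$$

Suppose that $z>0$. Eventually $L/M<\mu$, so $z\ge z_0$. Let $\hat h$ be $h$ clipped to $[-z,z]$. Its second moment is $Lz^2/M$, and its mean is $o(z/\sqrt M)$ by Eqs.(18)–(19). For an independent copy $h'$, we have $\min\{1,(h-h')^2/z^2\}\ge(\hat h-\hat h')^2/(4z^2)$. Thus Eq.(5) eventually gives

$$P(0<S_M(g)\le z)\le C/\sqrt L.\tag{20}$$

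This is also true when $z=0$.

*Step 3: The last block.* Split the sample into the first $M'$ and the last $M''=\lceil\sigma M\rceil$ observations. Put

$$X=S_{M'}(h)+M''E[h;\mathcal R^c]+Mc.$$

By Eq.(19) and Chebyshev's inequality, $|S_M(g)-X|\le z/4$ except with $P$-probability at most $C\sigma L$. This event depends only on the last block, whose density in Eq.(16) is eventually at most 2 for small $\sigma$. The same estimate therefore holds under $P^\circ$.

*Step 4: The first block.* Put $\chi(v)=\min\{1,(4v/z-1)^+\}$ if $z>0$, and $\chi(v)=\mathbf1\{v>0\}$ if $z=0$. We claim that

$$E^\circ\chi(X)=E\chi(X)+o(1).\tag{21}$$

By Eq.(16), the density of the first block is uniformly $\psi(W)+o(1)$, where $W=S_{M'}(T)/\sqrt M$ and $\psi(w)=\sigma^{-d/2}e^{-|w|^2/(2\sigma)}$. In particular, $E\psi(W)\to1$.

Under $P$, replace each observation of the first block that lies in $\mathcal R$ by an independent draw from $P(\cdot|\mathcal R^c)$. Let $W'$ and $Y$ be the values of $W$ and $S_{M'}(h)$ after replacement. Let $Z$ be the sum of $h$ over the removed observations. Then $Z$ is independent of $(W',Y)$. By Eq.(19) and Hölder's inequality,

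$$E|W-W'|=O(M^{-1/4}),\qquad E|S_{M'}(h)-Y-Z|=O(zM^{-1/2}).$$

If $z=0$, then $S_{M'}(h)=Z$, and Eq.(21) follows.

If $z>0$, the pair $(W',(Y-EY)/z)$ is tight. For fixed $w\in R^d$ and $\lambda\in R$, put $A=w\cdot T/\sqrt M$ and $B=\lambda h/z$. Under $P(\cdot|\mathcal R^c)$, the variable $B$ is bounded and $EB^2=O(1/M)$. Also, $\operatorname{Cov}(A,B)=o(1/M)$ by Eq.(18). Hence

$$|Ee^{i(A+B)}-Ee^{iA}Ee^{iB}|\le|\operatorname{Cov}(A,B)|+C\|A^2\|_2\|B\|_2+C\|A\|_4\|B^2\|_{4/3}=o(1/M).$$

Taking $M'$-th powers shows that every weak limit of the pair has independent entries. The functions $(w,v)\mapsto\psi(w)\chi(zv+a)$ are bounded and Lipschitz, uniformly in $z$ and $a$. Their expectations therefore factorize asymptotically, uniformly in $a$. Conditioning on $Z$ proves Eq.(21).

Finally, Step 3 and Eqs.(20)–(21) give

$$P^\circ(S_M(g)>0)\ge E\chi(X)-C\sigma L-o(1)\ge P(S_M(g)>0)-\frac C{\sqrt L}-C\sigma L-o(1).$$

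Here $C$ does not depend on $L$ or $\sigma$. Taking $L$ large and then $\sigma$ small gives a contradiction. **Q. E. D.**

**Proof of Theorem 2:** Decrease $\gamma$ as in Section II, fix $\rho<\rho'<\gamma_1<\gamma<1/2$, and put $\kappa=N^{-\gamma_1}$. Let $f=s(\cdot,\Theta_N)-\ln\phi$.

If $S_M(f)>0$ on the standardized sample, Eq.(14) supplies a transform of $\Theta_N$ that beats every single Gaussian on the original sample. Thus $P^\circ(S_M(f)>0)\le\rho_M$. Since $S_M(T)=0$ under $P^\circ$, Lemma 2 gives $g=f-\eta\cdot T$ with

$$P(S_M(g)>0)\le\rho'\quad\text{for }M\ge M_0,\tag{22}$$

where $M_0$ does not depend on $N$.

Put $b=N\ln N$. Let observations from $q_N$ arrive in a Poisson process of rate $b$, up to an independent standard exponential time $\zeta$. Their number $G$ is geometric with mean $b$, so $P(N\le G\le N\ln^2N)\to1$.

Under $q_N$, the vector $T$ has mean zero, covariance tending to the identity, and bounded third moments. The Berry–Esseen theorem gives, uniformly in $\eta$,

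$$P_{q_N}(\eta\cdot S_G(T)>0)\le1/2+o(1).\tag{23}$$

To bound $P_{q_N}(S_G(g)>0)$, we may assume Eq.(4). The arrivals then split into a process of intensity $(1-\delta)b\phi$ and a remainder of intensity at most $2\delta b\phi$. Let $X_u$ be the sum of $g$ over the first process up to time $u$. By Eqs.(8) and (22),

$$\Lambda\le M_0+\rho'\ln(b+1),$$

and both $P(X_{5\kappa}>0)$ and $P(X_\zeta>0)$ are at most $\rho'+o(1)$.

In the degenerate case, the remainder contributes zero except with probability at most $4\delta/\kappa$. Otherwise, choose $y$ by Eq.(6). The remainder contributes more than $y$ with probability at most $4\delta/\kappa$, while Lemma 1 gives $P(-y\le X_\zeta\le0)\to0$. In both cases,

$$P_{q_N}(S_G(g)>0)\le\rho'+o(1).$$

Together with Eq.(23), this gives $P_{q_N}(S_G(f)>0)\le1/2+\rho'+o(1)$. Since $G$ is independent of the observed values, Eq.(15) follows on letting $\rho'\downarrow\rho$. **Q. E. D.**

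The restrictions on how the smaller model is scored keep it from measuring the sample size. Suppose instead that it had a free parameter $\tau\in[0,1]$, received a bonus $\tau^{0.9}$, and scored $-\infty$ whenever $\omega_t<\tau$. Maximization would set $\tau=\min_t\omega_t$ and recreate a penalty of order $N^{-0.9}$.

## IV. Attaining the Limit without Deviation Error

We use the following classical fact [13, XVII.5], [20, Ch. VIII]. Suppose that a random variable is bounded below and has a regularly varying upper tail of index $a\in(1,2)$. Then its centered sums, suitably normalized, converge to a continuous stable law that gives probability $1-1/a$ to $(0,\infty)$. For $a=1/(1-\rho)$, this probability is $\rho$, while the sample mean fluctuates on the scale $N^{-\rho+o(1)}$.

### A. A Nonrandomized Score for a Given Smaller Model

Let $n=1$, $0<\rho<1/2$ and $m\ne0$. Consider the models $(1-\alpha)\phi(x)+\alpha\phi(x-m)$, $\alpha\in[0,1]$, with $\Theta_0$ corresponding to $\alpha=0$. The function $V(x)=e^{(1-\rho)x^2/2}$ has means $V_0=\rho^{-1/2}$ and $V_1=V_0e^{(1-\rho)m^2/(2\rho)}$ under the two components. Put

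$$s(x,\alpha)=\alpha(V(x)-V_0)-\tfrac12\alpha^2(V_1-V_0).$$

Under a true weight $\alpha^*$, the expected score is $(V_1-V_0)(\alpha\alpha^*-\alpha^2/2)$, so there is no deviation error. A sample is flagged exactly when its average of $V$ exceeds $V_0$. Under $\phi$, the tail index of $V$ is $1/(1-\rho)$, so $\rho_N\to\rho$.

For $1<p<1/(1-\rho)$, the $p$-th moment of $V$ is bounded uniformly in $\alpha^*$. By the von Bahr–Esseen inequality [21], its average is within $O_P(N^{-(1-1/p)})$ of $V_0+\alpha^*(V_1-V_0)$. A weight $N^{-\gamma}$ is therefore detected with probability tending to one for every $\gamma<\rho$. The exponent in Theorem 1 is sharp.

### B. A Randomized Score for Location Mixtures of Unknown Order

Fix $K\ge2$ and $B>0$. Let $\mathcal G$ be the class of location mixtures of order at most $K$ whose means have diameter at most $B$. For $\Theta\in\mathcal G$ of order $k$, put

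$$\bar m=\sum_j\alpha_jm_j,\qquad v(\Theta)=\sum_j\alpha_j|m_j-\bar m|^2,\qquad c(\Theta)=v(\Theta)+2B^2(k-2)^+.$$

Define

$$s(x,\omega,\Theta)=\ln q(x|\Theta)+w(\omega)c(\Theta),\qquad w(\omega)=\begin{cases}\omega^{\rho-1}-1/\rho,&0<\rho<1/2,\\ [\omega\ln^2(e/\omega)]^{-1}-1,&\rho=0.\end{cases}\tag{24}$$

This score is translation invariant and equals the log density on single Gaussians. The coefficient $w$ has mean zero, but its sample average is usually negative.

**Theorem 3.** For $0\le\rho<1/2$, the criterion in Eq.(24) has the following properties on $\mathcal G$.

(i) It has no deviation error.

(ii) For every fixed true mixture $\Theta^*\in\mathcal G$ of order $k^*$, with probability at least $1-\rho-o(1)$, every model of another order is beaten by a model of order $k^*$.

(iii) Let $\rho>0$, and let $\Theta_N\in\mathcal G$ have order two and satisfy $N^\rho v(\Theta_N)\to\infty$. On $M$ observations from $\Theta_N$, it beats every single Gaussian with probability tending to one, uniformly in $M\ge N$.

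**Proof:** Since $Ew=0$, the expected score is the expected log likelihood. Identifiability of Gaussian mixtures gives (i).

Write $J_N=\ell_N+\bar w_Nc$, where $\ell_N$ is the average log likelihood. For $\rho>0$, the variable $N^\rho\bar w_N$ has the stable limit described above.

For $\rho=0$, all $\omega_t$ exceed $a_N=1/(N\sqrt{\ln N})$ with probability tending to one. The average of $(w(\omega_t)+1)\mathbf1\{\omega_t>a_N\}$ has mean $1-1/\ln(e/a_N)$ and variance $O((\ln N)^{-7/2})$. Thus $\bar w_N\ln N\to-1$ in probability.

In both cases, $\bar w_N\to0$ in probability, and

$$P(\bar w_N<-AN^{-1/2})\to1-\rho\quad\text{for every fixed }A.\tag{25}$$

We now prove (ii). The function $c$ is bounded, and $\ln q(x|\Theta)\le-\frac12[(|x-\bar m|-B)^+]^2$. With probability tending to one, $\Theta^*$ therefore beats all models with $\bar m$ outside a sufficiently large fixed ball. We may thus keep all means in a compact set $\mathcal K$. By compactness, identifiability and the uniform law of large numbers, $\Theta^*$ also beats all models of smaller order with probability tending to one.

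Suppose that $k>k^*\ge2$. Then $c(\Theta)-c(\Theta^*)\ge B^2$. On the other hand, $\ln z\le z-1$ gives

$$\ell_N(\Theta)-\ell_N(\Theta^*)\le\sup_{m\in\mathcal K}\frac1N\sum_t\Big(\frac{\phi(x_t-m)}{q(x_t|\Theta^*)}-1\Big)=O_P(N^{-1/2}).$$

The last estimate holds because the summands are centered and Lipschitz in $m$, with a square-integrable envelope and Lipschitz constant. Eq.(25) settles this case.

Suppose next that $k^*=1$. Put $R_a(y)=e^{a\cdot y-|a|^2/2}-1-a\cdot y$. Taylor's formula gives

$$\Big|\frac{q(x|\Theta)}{\phi(x-\bar m)}-1\Big|=\Big|\sum_j\alpha_jR_{m_j-\bar m}(x-\bar m)\Big|\le Cv(\Theta)e^{(B+1)|x-\bar m|}.\tag{26}$$

Let $\bar x$ be the sample mean, and put $\Delta=\ell_N(\Theta)-\ell_N(\phi(\cdot-\bar x))$. By Eq.(26), with probability tending to one and uniformly in $\Theta$,

$$\Delta\le-\tfrac12|\bar m-\bar x|^2+Cv(\Theta).\tag{27}$$

Expanding about $\bar x$ instead gives, uniformly in $\Theta$,

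$$\Delta\le\sum_j\alpha_j\frac1N\sum_tR_{m_j-\bar x}(x_t-\bar x)\le\big(v(\Theta)+|\bar m-\bar x|^2\big)O_P(N^{-1/2}).\tag{28}$$

For the last step, note that $R_a$ and its gradient in $a$ vanish at $a=0$, while its Hessian in $a$ has mean zero under $\phi$. The empirical Hessian is $O_P(N^{-1/2})$ uniformly for bounded $a$, by the same Lipschitz argument as above. Centering at $\bar x$ rather than the true mean changes it by $O_P(N^{-1/2})$.

If $\Delta>0$, Eq.(27) gives $|\bar m-\bar x|^2\le Cv(\Theta)$. Hence $\Delta\le v(\Theta)O_P(N^{-1/2})$ uniformly. Since $c(\Theta)\ge v(\Theta)>0$ for $k\ge2$, Eq.(25) completes the proof of (ii).

For (iii), translate $\Theta_N$ to have mean zero, and write $q$ for its density and $v=v(\Theta_N)$. We have $\int|x|^2(q-\phi)=v$, and the fourth moments are bounded. The Cauchy–Schwarz inequality therefore gives

$$\int q\ln(q/\phi)\ge\int(\sqrt q-\sqrt\phi)^2\ge v^2/C.$$

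Jensen's inequality gives $\ln(q/\phi)\ge-v/2$. With Eq.(26), this yields $\int q\ln^2(q/\phi)\le Cv^2$. The best single Gaussian improves on $\phi$ by $|\bar x|^2/2=O_P(1/M)$. Consequently, the advantage of $\Theta_N$ over that Gaussian is at least

$$v^2/C-O_P(vM^{-1/2})-O_P(M^{-1})-O_P(vM^{-\rho}).$$

The first term dominates uniformly for $M\ge N$. **Q. E. D.**

For $(1-\alpha)\phi(x)+\alpha\phi(x-m)$ with $0<|m|\le B$, we have $v=\alpha(1-\alpha)|m|^2$. Theorems 2 and 3 thus place the threshold for the weight at the same exponent, $N^{-\rho}$. Taking $\rho=0$ gives AMS throughout $\mathcal G$, with no overlap condition and no deviation error.

## V. Conclusions

A fixed score need not be biased, or restricted to weak overlap, in order to select the number of components. Its unavoidable cost is sensitivity. In both settings studied here, an overfitting probability $\rho<1/2$ limits the detection exponent to $\rho$, and this limit is attained. BIC, whose penalty depends on $N$, has no such limitation.

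Three restrictions remain. Theorem 1 takes the smaller model as given. Theorem 2 fits that model but does not cover a competitor tuned to the same sample. Theorem 3 uses auxiliary randomization and a known common covariance.
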